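# A Sharp Lower Bound on Choquet Rationalizability in Random Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure how many actions are compatible with Choquet rationality and common belief in Choquet rationality. Take a two-player $m\times n$ game whose utilities are drawn independently from a fixed density with nondecreasing hazard rate, and let $n\to\infty$ with $\log m=n+c\sqrt n+o(\sqrt n)$. We prove that the share of the row player's actions that are Choquet rationalizable converges in probability to $\Phi(-c-4)$, where $\Phi$ is the standard normal distribution function. For maxmin rationalizability the limit is $\Phi(-c)$, the same as for dominance by pure actions. Under ambiguity love the share vanishes already for exponentially smaller $m$. In the same games, the extended game of Dominiak and Schipper cannot be cut down to small sets of actions. Sets of size at most $\ell$ give the correct limit if $\ell/\sqrt n\to\infty$, and the limit zero if $\ell/\sqrt n\to0$. No fixed density yields a larger limiting Choquet share.

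## 1 Introduction

We ask how much common belief in Choquet rationality rules out. Dominiak and Schipper (2019) characterize its behavioral implications by Choquet rationalizability. They show that this concept amounts to iterated strict dominance in an extended game, in which sets of actions are evaluated by their worst payoff. They also show that ambiguity love leaves the usual rationalizable set unchanged, whereas ambiguity aversion may enlarge it. Their results do not say how large the enlargement is or how much of the extended game is needed. We answer both questions for large random games.

Let Rowena have $m$ actions and Colin $n$ actions. Draw utilities independently from a fixed density with nondecreasing hazard rate, such as a uniform, normal or exponential density. For $\log m=n+c\sqrt n+o(\sqrt n)$, the share of Rowena's actions that survive has the following limits.

| Solution concept | Limiting share |
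|---|---|
| Iterated strict dominance by pure actions | $\Phi(-c)$ |
| Maxmin rationalizability | $\Phi(-c)$ |
| Choquet rationalizability, unrestricted or with ambiguity aversion | $\Phi(-c-4)$ |
| Extended game with sets of size at most $\ell$, where $\ell/\sqrt n\to\infty$ | $\Phi(-c-4)$ |
| Extended game with sets of size at most $\ell$, where $\ell/\sqrt n\to0$ | $0$ |
| Rationalizability with ambiguity love or neutrality | $0$ |

The third line is our main result. Choquet rationalizability begins to remove a positive share of actions only at $m=e^{(1+o(1))n}$. This is the same exponential rate at which actions become dominated by other pure actions, so no model of preferences that respects strict dominance has a larger rate. The two thresholds nevertheless differ by a factor $e^{(4+o(1))\sqrt n}$, whichever density in the class is used. At $c=-2$, about $97.7\%$ of the actions are maxmin rationalizable in the limit, but only $2.3\%$ are Choquet rationalizable. Among densities that are positive and continuously differentiable on an interval and zero elsewhere, the hazard rate condition is also necessary for attaining the rate $e^n$.

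Qualitative comparisons of these concepts are known. Besides Dominiak and Schipper (2019), the closest paper is Ghirardato and Le Breton (2000). They show that a Choquet best response is always a best response to a belief function, but not always to a probability measure. Epstein (1997) defines rationalizability for general preferences, including maxmin. Battigalli et al. (2016) and Weinstein (2016) prove that rationalizable sets grow with smooth ambiguity aversion and with risk aversion, respectively. We use the Jensen argument behind the latter result in Section 3.1.

Random games have been studied without ambiguity by Pei and Takahashi (2019) and by Alon, Rudov, and Yariv (2021). The latter find that iterated dominance removes a sizable share of actions only in very imbalanced games, which is why we consider such games. The first line of the table is essentially known. It follows from Hwang's (2004) estimate for maxima of random vectors; see also Jacobovic and Zuk (2023). We know of no earlier threshold results for Choquet or maxmin rationalizability.

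Our proofs pair an exponential moment bound with a change of measure, a scheme familiar from the work of Dyer, Füredi, and McDiarmid (1992) on random convex hulls. The columns of the extended game are strongly dependent, however. They are running minima, and the constant $4$ comes from counting the ways in which their records can be placed. Deuschel and Zeitouni (1995) use a related count for limiting curves of records.

## 2 Set-Up

Rowena's action set is $A$, with $|A|=m$. Colin's is $[n]=\{1,\dots,n\}$. Rowena's utility is $u(a,s)$. We state definitions for Rowena; those for Colin are symmetric.

A *capacity* is a monotone set function $\nu$ on $[n]$ with $\nu(\emptyset)=0$ and $\nu([n])=1$. It *believes* an event $E$ if $\nu(G)=\nu(G\cap E)$ for all $G$. The Choquet integral is monotone in the integrand. For $f(1)\ge\dots\ge f(n)$ it equals
$$\int f\,d\nu=\sum_{k=1}^n f(k)\,\big(\nu([k])-\nu([k-1])\big).\tag{1}$$
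Convex (supermodular) capacities represent ambiguity aversion, and concave (submodular) capacities represent ambiguity love (Schmeidler, 1989).

A probability measure $p$ on the nonempty subsets of $[n]$ defines the *belief function* $\nu(E)=\sum_{K\subseteq E}p(K)$. This capacity is convex and satisfies $\int f\,d\nu=\sum_Kp(K)\min_Kf$. Belief functions are thus the probabilistic conjectures of the extended game, in which Colin picks a set $K$ and action $a$ pays $\min_{s\in K}u(a,s)$.

**Definition 1 (Restricted rationalizability).** Let $r$ denote one of the following classes of beliefs:

- all capacities, in which case we omit the superscript;
- convex, concave or additive capacities ($conv$, $conc$, $add$);
- belief functions with $p(K)=0$ whenever $|K|>\ell$, where $1\le\ell\le n$ (written $[\ell]$);
- nonempty closed convex sets of priors, evaluated by minimal expected utility as in Gilboa and Schmeidler (1989) ($mm$).

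At level $1$, a player keeps the best responses to beliefs in the class. At level $k+1$, she keeps the best responses to those beliefs in the class that believe the opponent's level-$k$ set. A set of priors believes an event if each of its members does. We write $B^r$ for Rowena's level-$1$ set and $R^r$ for the set of her actions that survive all levels. The sets $B^{pure}$ and $R^{pure}$ are defined likewise by strict dominance by pure actions.

By Dominiak and Schipper (2019, Theorem 6), $R$ is the set of actions played under Choquet rationality and common belief in Choquet rationality.

Say that a mixed action $\alpha$ *beats $a$ on $K$* if
$$\sum_b\alpha(b)\min_{s\in K}u(b,s)>\min_{s\in K}u(a,s).$$
The next lemma is in essence due to Ghirardato and Le Breton (2000) and Dominiak and Schipper (2019, Lemma 1 and Proposition 5).

**Lemma 1.**

(i) $a\notin B^{[\ell]}$ *if and only if some mixed action beats $a$ on every nonempty $K$ with $|K|\le\ell$.*

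(ii) *Let $u(a,1)\ge\dots\ge u(a,n)$. If some mixed action beats $a$ on each of $[1],\dots,[n]$, then $a\notin B$.*

(iii) $B=B^{conv}=B^{[n]}$ *and* $B^{conc}=B^{add}=B^{[1]}$.

*Proof.* Part (i) is the minimax theorem, as in Pearce (1984, Lemma 3).

For (ii), fix a capacity $\nu$. The function $k\mapsto\min_{s\le k}u(b,s)$ is nonincreasing and lies below $u(b,\cdot)$. By (1) and monotonicity, $\sum_b\alpha(b)\int u(b,\cdot)\,d\nu>\int u(a,\cdot)\,d\nu$. So some $b$ is better than $a$.

Parts (i) and (ii) give $B\subseteq B^{[n]}$, and $B^{[n]}\subseteq B^{conv}\subseteq B$ is clear. For concave $\nu$, the Choquet integral is a maximum of expectations over a fixed set of priors (Schmeidler, 1986). A best response to $\nu$ is therefore a best response to a prior at which its own maximum is attained. ∎

**Definition 2 (Random game).** Fix a distribution function $F$ that has a density. In the *random game*, all $2mn$ utilities are independent draws from $F$. We say that $F$ has a *monotone hazard rate* if $H=-\log(1-F):\mathbb R\to[0,\infty]$ is convex.

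All limits are taken as $n\to\infty$, with $F$ fixed and $m/n^2\to\infty$. Limits of shares are limits in probability. "With high probability" means with probability tending to $1$.

In these games only the first level of reasoning affects the limiting shares.

**Lemma 2.** *For each $r$, with high probability $|B^r|-n^2\le|R^r|\le|B^r|$.*

*Proof.* Condition on Rowena's utilities, which determine $B^r$. We may assume $|B^r|\ge n^2$. Colin's best replies to the pure actions in $B^r$ are independent and uniform on $[n]$. With probability at least $1-ne^{-n}$ they include all of $[n]$. Every class of beliefs contains the point masses, and a best reply is never strictly dominated. In that event, nothing is eliminated after level $1$. ∎

Put $\varphi(x)=\inf\{v:H(v)\ge x\}$ for $x>0$. Then $H(\varphi(x))=x$, so $\varphi$ is strictly increasing. It is concave if $F$ has a monotone hazard rate. We generate Rowena's utilities as $u(a,s)=\varphi(x_{a,s})$, where the $x_{a,s}$ are independent standard exponential variables. The *score* of $a$ is
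$$S(a)=\sum_s x_{a,s}.$$

In the proofs we fix an action $a$, write $S=S(a)$, and call the other $m-1$ actions *rivals*. We relabel Colin's actions so that the variables of $a$ satisfy $x_1>\dots>x_n$, and we put $x_{n+1}=0$. Given $x$, the rivals' rows $y=(y_1,\dots,y_n)$ are still independent vectors of independent standard exponentials. By Rényi's (1953) representation, the spacings
$$\xi_k=k(x_k-x_{k+1}),\qquad k=1,\dots,n,\tag{2}$$
are independent standard exponentials as well.

## 3 Choquet Rationalizability in Random Games

**Theorem 1.** *Let $\log m=n+c\sqrt n+o(\sqrt n)$ with $c\in\mathbb R$.*

(i) *If $F$ has a monotone hazard rate, then $|R|/m\to\Phi(-c-4)$.*

(ii) *For every $F$ with a density and every $\varepsilon>0$, with high probability $|R|/m\le\Phi(-c-4)+\varepsilon$.*

*Both statements also hold for $R^{conv}$.*

Under a monotone hazard rate, the score in fact decides the fate of almost every action. This is the content of two propositions, which do not need the assumption on $m$ made in Theorem 1.

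**Proposition 1.** *Let $F$ have a monotone hazard rate and let $\ell/\sqrt n\to\infty$. For every $\varepsilon>0$,*
$$\Pr\big(a\notin B^{[\ell]}\text{ and }S\ge\log m+(4+\varepsilon)\sqrt n\big)\to0.$$

**Proposition 2.** *Let $F$ have a density. For every $\varepsilon>0$,*
$$\Pr\big(a\in B\text{ and }S\le\log m+(4-\varepsilon)\sqrt n\big)\to0.$$

*Proof of Theorem 1.* Let $A(t)=\{a:S(a)\ge\log m+t\sqrt n\}$. The scores are independent, and each is a sum of $n$ standard exponentials. The central limit theorem and Chebyshev's inequality give $|A(t)|/m\to\Phi(-c-t)$.

By Proposition 2 and symmetry, $\mathbb E|B\setminus A(4-\varepsilon)|=o(m)$. Under a monotone hazard rate, Proposition 1 with $\ell=n$ gives $\mathbb E|A(4+\varepsilon)\setminus B|=o(m)$. Apply Markov's inequality and Lemmas 1(iii) and 2, and let $\varepsilon\to0$. ∎

### 3.1 Justifying an Action

*Proof of Proposition 1.* Let $L=\lfloor\ell/2\rfloor$. We may assume $L\ge2\sqrt n$. Cut $[n]$ into consecutive segments of length $L$, the last possibly shorter. Let $K_k$ consist of the indices $s\le k$ that lie in the segment of $k$ or in the preceding segment. Then $|K_k|\le\ell$ and $\min_{K_k}x=x_k$. Define
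$$\theta_k=1-\sqrt k+\sqrt{k-1}\ge0,\qquad M_k=\min_{s\in K_k}y_s,\qquad T(y)=\sum_{k=1}^n\theta_kM_k.$$

*Step 1: A rival's row satisfies $\mathbb E\,e^{T(y)}\le e^{(2+o(1))\sqrt n}$.*

Put $d_k=\sqrt k-\frac12$. Then $\theta_1+d_1=\frac12$ and $\theta_{k+1}+d_{k+1}=1+d_k$. For $k<n$ let $M'_k=\min\{y_s:s\in K_{k+1},\ s\le k\}$, so that $M_{k+1}=\min(M'_k,y_{k+1})$. Set
$$U_k=\mathbb E\exp\Big(\sum_{i\le k}\theta_iM_i+d_kM_k\Big),\qquad U'_k=\mathbb E\exp\Big(\sum_{i\le k}\theta_iM_i+d_kM'_k\Big).$$
We have $U_1=2$. For $z,d>0$ and a standard exponential $Y$,
$$\mathbb E\,e^{(1+d)\min(z,Y)}=e^{dz}+\frac{e^{dz}-1}{d}\le\Big(1+\frac1d\Big)e^{dz}.$$
Integrating out $y_{k+1}$ therefore gives $U_{k+1}\le(1+1/d_k)U'_k$.

Next, $M'_k=M_k$ unless $k$ ends a segment other than the first. In that case, let $\mu$ and $\mu^-$ be the minima of $y$ on this segment and on the preceding one. Then $M'_k=\mu$ and $M_k=\min(\mu,\mu^-)$. Condition on all coordinates before the segment.

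On $\{\mu\le\mu^-\}$, the integrands of $U_k$ and $U'_k$ agree. On $\{\mu>\mu^-\}$, we have $M_i=\mu^-$ throughout the segment, and $\mu-\mu^-$ is conditionally exponential with rate $L$. Hence $U'_k\le\frac{L}{L-d_k}U_k\le2U_k$.

Since $\sum_{k\le n}1/d_k=(2+o(1))\sqrt n$ and $n/L=o(\sqrt n)$,
$$\mathbb E\,e^{T(y)}\le U_n\le2^{1+n/L}\prod_{k<n}\Big(1+\frac1{d_k}\Big)\le e^{(2+o(1))\sqrt n}.$$

*Step 2: The value of $T$ at $a$.* Summation by parts and (2) give
$$T(x)=S-\sum_{k=1}^n\frac{\xi_k}{\sqrt k}.$$
The last sum has mean at most $2\sqrt n$ and variance at most $1+\log n$. So with high probability $T(x)\ge S-(2+\varepsilon/2)\sqrt n$.

Fix such an $x$ with $S\ge\log m+(4+\varepsilon)\sqrt n$. By Step 1 and Markov's inequality, the probability that some rival has $T(y)\ge T(x)$ is at most
$$m\,e^{-T(x)+(2+o(1))\sqrt n}\le e^{-(\varepsilon/2-o(1))\sqrt n}.$$

*Step 3: From exponential variables to utilities.* Suppose $a\notin B^{[\ell]}$. By Lemma 1(i), some $\alpha$ beats $a$ on every $K_k$. Write $y^b$ for the row of $b$. Concavity gives
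$$\varphi\Big(\sum_b\alpha(b)\min_{K_k}y^b\Big)\ge\sum_b\alpha(b)\,\varphi\Big(\min_{K_k}y^b\Big)>\varphi(x_k).$$
Thus $\sum_b\alpha(b)\min_{K_k}y^b>x_k$ for all $k$. Multiplying by $\theta_k$ and summing shows that some rival has $T(y^b)>T(x)$. By Step 2 this has probability tending to zero. ∎

### 3.2 Eliminating an Action

To construct dominating mixed actions, we reweight the rivals so that they imitate a more favorable distribution. The lemma below is a standard truncated importance sampling estimate; compare Chatterjee and Diaconis (2018).

**Lemma 3.** *Let the rivals' rows be independent with law $P$, and let the probability measure $Q$ have density $\rho$ with respect to $P$. Suppose that functions $f_1,\dots,f_n$ and numbers $V,C$ satisfy*
$$\mathbb E_Qf_k\ge1,\qquad\mathbb E_Qf_k^2\le V,\qquad Q(\rho>e^C)\le\frac1{4V}.$$
*With probability at least $1-4nVe^C/(m-1)$, there is a mixed action $\alpha$, supported on rivals with $\rho(y^b)>0$, such that $\sum_b\alpha(b)f_k(y^b)>0$ for all $k$.*

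*Proof.* Let $W=\rho\,\mathbf 1\{\rho\le e^C\}$. The Cauchy–Schwarz inequality gives $\mathbb E_P[Wf_k]\ge\frac12$. Moreover, $\mathbb E_P[(Wf_k)^2]\le Ve^C$. By Chebyshev's inequality, $\sum_bW(y^b)f_k(y^b)\le0$ has probability at most $4Ve^C/(m-1)$. Take a union bound over $k$, and let $\alpha(b)$ be proportional to $W(y^b)$. ∎

We will choose $Q$ so that a rival's running minimum follows a random staircase that lies above $x$ only on average. Near index $k$, the steps have length about $\sqrt k$. The freedom in placing them lowers $\log\rho$ by about $2$ per step, and there are about $\sum_kk^{-1/2}\approx2\sqrt n$ steps.

*Proof of Proposition 2.* It suffices to prove the statement with $9\varepsilon$ in place of $\varepsilon$, for $0<\varepsilon<1$. Put
$$\Gamma_q=\log\frac{(q(q-1))^{q-1}}{((q-1)!)^2}.$$
By Stirling's formula, $\Gamma_q/q\to2$. Fix an even $q$ with $(\Gamma_q-3)/q\ge2-\varepsilon/2$. Let $\eta=\varepsilon/\sqrt n$ and $D=1+(q+1)/\varepsilon^2$. Implied constants may depend on $\varepsilon$ and $q$, and $n$ is large.

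*Step 1: Good blocks.* Let $k_j=q^2j(j+1)/4$ and $w_j=qj/2$. The $j$-th *block* $\{k_{j-1}+1,\dots,k_j\}$ has $qw_j$ elements. We consider only blocks with $\varepsilon^2n\le k_{j-1}$ and $k_j\le n$. Their number is $(2(1-\varepsilon)/q+o(1))\sqrt n$, and each satisfies $\varepsilon\sqrt n\le w_j\le\sqrt n$.

Call $z>0$ *regular* if $0<\varphi'(z)<\infty$ and
$$|\varphi(z')-\varphi(z)-\varphi'(z)(z'-z)|\le\varphi'(z)\,\eta/8\quad\text{for all }z'>0\text{ with }|z'-z|\le D\eta.\tag{3}$$
Call a block *good* if

(a) $|x_{k_{j-1}}-x_{k_{j-1}+i}-i/k_{j-1}|\le n^{-3/5}$ for $0\le i\le qw_j$, and

(b) $x_k$ is regular for some $k$ in the block.

By (2), $x_{k_{j-1}}-x_{k_{j-1}+i}$ is a partial sum of independent variables. It has mean $i/k_{j-1}+O(1/n)$ and variance $O(n^{-3/2})$. Kolmogorov's maximal inequality shows that (a) fails with probability $O(n^{-3/10})$.

For (b), the monotone function $\varphi$ is differentiable almost everywhere. Since $F$ has a density, $H$ is differentiable at $\varphi(z)$ for almost every $z$. The identity $H(\varphi(z))=z$ then gives $0<\varphi'(z)<\infty$ almost everywhere. Each such $z$ is regular for all large $n$. So the expected number of indices $k$ with $x_k$ not regular is $o(n)$. Blocks have at least $\varepsilon\sqrt n$ elements, so the expected number of blocks violating (b) is $o(\sqrt n)$.

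With high probability, therefore, the number of good blocks is
$$N=\big(2(1-\varepsilon)/q+o(1)\big)\sqrt n.\tag{4}$$
Fix such an $x$. For a good block, write $w=w_j$ and $h=x_{k_{j-1}}-x_{k_j}$. Condition (a) implies, uniformly over good blocks,
$$wh=q+o(1),\qquad h+\eta\le D\eta,\qquad\Big|x_{k_{j-1}+i}-x_{k_{j-1}}+\frac{hi}{qw}\Big|\le\frac\eta2.\tag{5}$$

*Step 2: The staircase.* We define a random sequence $g$. Outside the good blocks, let $g_k=x_k+\eta$. In each good block, independently, put $t=x_{k_{j-1}}+\eta$ and proceed as follows.

1. Choose uniformly $q-1$ of the first $(q-1)w$ positions. Call them *corners*.
2. Draw $q-1$ independent uniform heights from $(t-h,t)$ and assign them to the corners in decreasing order.
3. Let $g_k$ be the height of the block's last corner at or before $k$. If there is none, let $g_k=t$.

Within a good block, $g$ lies between $x_{k_j}+\eta$ and $x_{k_{j-1}}+\eta$. Hence $g$ is nonincreasing on all of $[n]$.

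The $l$-th largest height has mean $t-lh/q$. The expected number of corners among the first $i$ positions is $\min(i/w,q-1)$. Thus
$$\mathbb E\,g_{k_{j-1}+i}=t-\frac{h}{qw}\min\big(i,(q-1)w\big).$$
By (5), we have $\mathbb Eg_k\ge x_k+\eta/2$ for every $k$. We also have $\mathbb Eg_k\le x_k+2\eta$, except for an additional $h/q$ at the last $w$ positions of each good block. Since $wh/q\le2$,
$$\mathbb E\sum_kg_k\le S+2\varepsilon\sqrt n+2N.\tag{6}$$
The sum of $g$ over a good block varies within an interval of length $qwh=O(1)$. So $\sum_kg_k$ has variance $O(\sqrt n)$.

*Step 3: The measure $Q$.* Let $y_k=g_k$ at the corners. At every other index, let $y_k$ be $g_k$ plus an independent standard exponential. Let $Q$ be the law of $y$. Then
$$\min_{s\le k}y_s\ge g_k\quad\text{for all }k.\tag{7}$$
The corners of a block are exactly the positions where $y$ falls below both $t$ and all earlier entries of the block. So $g$ is a function of $y$.

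Let $P$ be the law of a rival's row. Dividing the Lebesgue densities of $Q$ and $P$ gives, on the set of rows that the construction can produce,
$$\rho(y)=\exp\Big(\sum_kg_k\Big)\prod_{\text{good blocks}}\frac{(q-1)!}{\binom{(q-1)w}{q-1}h^{q-1}}.$$
Elsewhere $\rho=0$. By (5), each factor of the product equals $e^{-\Gamma_q+o(1)}$. Combining this with (4), (6) and Chebyshev's inequality, we find that with $Q$-probability $1-o(1)$,
$$\log\rho\le S+3\varepsilon\sqrt n-N(\Gamma_q-3)\le S-(4-8\varepsilon)\sqrt n=:C.$$

*Step 4: Dominance.* Let $f_k=(\varphi(g_k)-\varphi(x_k))/\lambda_k$, with constants $\lambda_k>0$ chosen as follows. Outside the good blocks, take $\lambda_k=\varphi(x_k+\eta)-\varphi(x_k)$, so that $f_k=1$.

In a good block, choose a regular entry $z$ and take $\lambda_k=\varphi'(z)\eta/4$. By (5), both $g_k$ and $x_k$ lie within $D\eta$ of $z$. So (3) gives
$$\big|f_k-4(g_k-x_k)/\eta\big|\le1.$$
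Hence $\mathbb E_Qf_k\ge1$ and $|f_k|\le4D+1$.

If $S\le\log m+(4-9\varepsilon)\sqrt n$, then $e^C/m\le e^{-\varepsilon\sqrt n}$. Apply Lemma 3 with $V=(4D+1)^2$. With high probability there is an $\alpha$ with
$$\sum_b\alpha(b)\,\varphi(g_k(y^b))>\varphi(x_k)\quad\text{for all }k.$$
By (7), $\alpha$ beats $a$ on each $[k]$. Lemma 1(ii) gives $a\notin B$. ∎

### 3.3 Truncating the Extended Game

The extended game has $2^n-1$ columns, and one may hope to keep only the small sets. It is easy to construct a single action for which this fails. The next theorem shows that it fails for almost all Choquet rationalizable actions of a typical game, and it identifies the size of the sets needed.

**Theorem 2.** *Let $F$ have a monotone hazard rate. There is a $\gamma\in(0,1)$, depending only on $F$, such that the following hold.*

(i) *If $\ell/\sqrt n\to0$ and $\log m\ge(1-\gamma/\ell)n$, then $|R^{[\ell]}|/m\to0$. This includes the case $\log m=n+c\sqrt n+o(\sqrt n)$.*

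(ii) *If $\ell/\sqrt n\to\infty$ and $\log m=n+c\sqrt n+o(\sqrt n)$, then $|R^{[\ell]}|/m\to\Phi(-c-4)$.*

*Proof.* Since $B^{[\ell]}\subseteq B$, part (ii) follows from Propositions 1 and 2 exactly as Theorem 1 did.

For (i), let $0<\beta_1\le\beta_2$ bound the slopes of $\varphi$ on $[1,4]$. Put
$$\delta=\frac{\beta_1}{4\beta_2\ell},\qquad\gamma=\frac{\beta_1}{96\beta_2},\qquad g_s=x_s-\delta\,\mathbf 1\{2\le x_s\le3\}.$$
As $e^{-2}-e^{-3}>1/12$, with high probability at least $n/12$ entries of $x$ lie in $[2,3]$. As $n/\ell$ is of larger order than $\sqrt n$, with high probability $S\le n+\gamma n/(2\ell)$.

For such an $x$, a rival satisfies $y_s>g_s$ for all $s$ with probability at least
$$e^{-S+2\gamma n/\ell}\ge e^{\gamma n/(2\ell)}/m.$$
So with high probability at least $8n$ rivals do. Let $\alpha$ be uniform on the first $8n$ of them. Their excesses $y_s-g_s$ are independent standard exponentials.

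Fix a nonempty $K$ with $|K|\le\ell$, and let $z=\min_Kx$. If $z\notin[\frac32,3]$, then $\min_Kg=z$, so $\alpha$ beats $a$ on $K$. Otherwise, for each selected rival put
$$\tau=\min\Big(1,\ \ell\min_{s\in K}(y_s-g_s)\Big).$$
Then $0\le\tau\le1$ and $\mathbb E\tau\ge1-e^{-1}>\frac12$. Moreover,
$$\varphi\big(\min_Ky\big)\ge\varphi(z-\delta+\tau/\ell)\ge\varphi(z)+\frac{\beta_1}{\ell}\Big(\tau-\frac14\Big).$$
By Hoeffding's inequality, the average of the $8n$ values of $\tau$ is at most $\frac14$ with probability at most $e^{-n}$. There are fewer than $2^n$ sets $K$, so with high probability $\alpha$ beats $a$ on all of them.

Thus $\Pr(a\in B^{[\ell]})\to0$ by Lemma 1(i). Markov's inequality completes the proof. ∎

## 4 Ambiguity Attitudes and Maxmin Preferences

Dominiak and Schipper (2019, Proposition 5) show that $R^{conc}=R^{add}\subseteq R^{conv}$. Over an exponentially wide range of game sizes, the two sides of this inclusion differ in almost every action.

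**Corollary 1.** *Let $F$ have a monotone hazard rate and let $(\log m)/n\to\kappa\in(0,1)$. Then $|R^{conv}|/m\to1$. If $\kappa>1-\gamma$, with $\gamma$ as in Theorem 2, then $|R^{conc}|/m\to0$.*

*Proof.* The first claim follows from Proposition 1 with $\ell=n$, the law of large numbers for $S$, and Lemmas 1(iii) and 2. The second follows from Theorem 2(i) with $\ell=1$ and the same lemmas. ∎

**Example 1 (Normal utilities).** Let $F=\Phi$ and $(\log m)/n\to\kappa>0$. We show that Rowena's share under ambiguity love tends to $1$ if $\kappa<\frac14$ and to $0$ if $\kappa>\frac14$. Ambiguity aversion thus multiplies the critical exponent by four.

Let $u$ be the utility vector of $a$ and $u^+$ its positive part. Then $\|u^+\|^2/n\to\frac12$. Under the prior proportional to $u^+$, a given rival is better than $a$ with probability $\Phi(-\|u^+\|)\le e^{-\|u^+\|^2/2}$. A union bound settles the case $\kappa<\frac14$.

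For $\kappa>\frac14$, apply Lemma 3 to the rivals' utility vectors $z$. Take $\mu=u^++\varepsilon\mathbf 1$, $Q=N(\mu,I)$, $f_s=(z_s-u_s^+)/\varepsilon$ and $V=1+\varepsilon^{-2}$. Under $Q$, $\log\rho$ is normal with mean $\|\mu\|^2/2$ and variance $\|\mu\|^2$. So $C=\|\mu\|^2/2+\varepsilon n$ is admissible. For small $\varepsilon$, the ratio $e^C/m$ is exponentially small. Hence with high probability a mixed action strictly dominates $a$.

Choquet expected utility with a convex capacity is a special case of maxmin expected utility. Allowing arbitrary sets of priors removes the shift by $4$ entirely.

**Theorem 3.** *Let $F$ have a monotone hazard rate and let $\log m=n+c\sqrt n+o(\sqrt n)$. Then $|R^{mm}|/m$ and $|R^{pure}|/m$ both converge to $\Phi(-c)$.*

*Proof.* We have $B^{mm}\subseteq B^{pure}$. A given rival strictly dominates $a$ with probability $e^{-S}$. So if $S\le\log m-\varepsilon\sqrt n$, then $a\notin B^{pure}$ with high probability.

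We will find a set of priors, depending only on $x$, under which a given rival is better than $a$ with probability at most $(1+S)e^{-S}$. A union bound then gives $a\in B^{mm}$ with high probability whenever $\log m+\varepsilon\sqrt n\le S\le2n$. The theorem follows as Theorem 1 did.

Let $u_s=\varphi(x_s)$, and let $\sigma_s$ be a subgradient of $H$ at $u_s$. It is positive because $H(-\infty)=0<H(u_s)$. Put
$$v=\frac{\sum_s\sigma_su_s}{\sum_s\sigma_s},\qquad\Pi=\{p\in\Delta([n]):p\cdot u\ge v\}.$$
Then $u_n<v<u_1$, and the maxmin value of $a$ under $\Pi$ is $v$. By linear programming duality, a rival with utility vector $z$ has a larger value only if, for some $\lambda\ge0$,
$$z_s>v+\lambda(u_s-v)\quad\text{for all }s.\tag{8}$$

For real $\lambda$, let $G_+(\lambda)$ be the probability that the inequalities in (8) hold for all $s$ with $u_s>v$. Define $G_-(\lambda)$ likewise for the remaining $s$. Convexity of $H$ and the choice of $v$ give
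$$G_+(\lambda)G_-(\lambda)=\exp\Big(-\sum_sH\big(v+\lambda(u_s-v)\big)\Big)\le\exp\Big(-S-(\lambda-1)\sum_s\sigma_s(u_s-v)\Big)=e^{-S}.$$

The first group of inequalities says that $\lambda<\Lambda$, where $\Lambda=\min_{s:u_s>v}(z_s-v)/(u_s-v)$. The second group involves coordinates independent of $\Lambda$ and becomes weaker as $\lambda$ grows. Since $\Lambda$ has a continuous distribution, $G_+(\Lambda)$ is uniform on $(0,1)$. The probability that (8) holds for some $\lambda$ is therefore at most
$$\mathbb E\,G_-(\Lambda)\le\int_0^1\min\big(1,e^{-S}/t\big)\,dt=(1+S)e^{-S}.\qquad∎$$

Dominance by a pure action is the same in the extended game as in the original game. Theorems 1 and 3 thus also measure the role of mixed actions in the extended game. Under their assumptions, a limiting share $\Phi(-c)-\Phi(-c-4)$ of Rowena's actions can be eliminated only by proper mixtures.

## 5 The Hazard Rate Condition

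The lower bound of Theorem 1 does not extend to all densities. A single interval on which the hazard rate falls already changes the exponential rate.

**Theorem 4.** *Suppose that on some open interval $F$ has a positive continuous density and a strictly decreasing hazard rate $F'/(1-F)$. Then there is a $\gamma'>0$ such that $|R|/m\to0$ whenever $\log m\ge(1-\gamma')n$.*

*Proof.* The function $\varphi$ is continuous and strictly convex on some open interval $J\subseteq(0,\infty)$. Choose a smooth nonzero function $\chi$, compactly supported in $J$, with $|\chi'|\le\frac14$ and $\int\chi(x)e^{-x}dx=0$. The maps $x\mapsto x\pm\chi(x)$ are increasing and send $J$ to itself. So
$$\varphi(x+\chi(x))+\varphi(x-\chi(x))\ge2\varphi(x),$$
with strict inequality where $\chi(x)\ne0$.

Choose a smooth nonzero $\zeta\ge0$, compactly supported in $\{\chi\ne0\}$. After scaling $\zeta$ down, the maps $\psi_\pm(x)=x\pm\chi(x)-\zeta(x)$ are increasing and, by compactness, satisfy
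$$\varphi(\psi_+(x))+\varphi(\psi_-(x))\ge2\varphi(x)\quad\text{for all }x>0.\tag{9}$$
Define $\gamma'>0$ by $2\gamma'=\int\zeta(x)e^{-x}dx$. By the law of large numbers, $\frac1n\sum_k\psi_\pm(x_k)\to1-2\gamma'$.

For either sign, a rival satisfies $y_k>\psi_\pm(x_k)$ for all $k$ with probability $\exp(-\sum_k\psi_\pm(x_k))$. If $\log m\ge(1-\gamma')n$, then with high probability there are such rivals $b_+$ and $b_-$. Since $\psi_\pm$ is increasing, $\min_{s\le k}y^{b_\pm}_s>\psi_\pm(x_k)$. By (9), the equal mixture of $b_+$ and $b_-$ beats $a$ on every $[k]$. Lemma 1(ii) gives $\Pr(a\in B)\to0$, and Markov's inequality completes the proof. ∎

Theorem 4 applies, for instance, to Pareto and lognormal utilities. For regular densities it yields a characterization.

**Corollary 2.** *Let $F$ have a density that is positive and continuously differentiable on an open interval and zero outside it. The following statements are equivalent:*

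(i) *$F$ has a monotone hazard rate.*

(ii) *$|R|/m\to1$ whenever $(\log m)/n$ converges to a number in $(0,1)$.*

*Proof.* Corollary 1 shows that (i) implies (ii). If (i) fails, the derivative of the hazard rate is negative at some point, and hence on an interval. Theorem 4 then contradicts (ii). ∎

We have not determined the critical exponent for the distributions in Theorem 4, nor the limiting share in Theorem 2 when $\ell$ is a constant multiple of $\sqrt n$.
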